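# Precise Relational Invariants: Which Templates Are Tractable?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify the template constraint matrix domains by the complexity of their abstract least fixpoint semantics. Programs have real variables, affine assignments and guards consisting of one inequality. Each statement is interpreted by its best abstract transformer. For every fixed rational template and every set of admissible guard directions, either the semantics is computable in polynomial time, or it is NP-complete to decide whether a given bound is finite, even for programs with one loop. The criterion is geometric. Without guards, the tractable templates are the monotypic ones. With the template constraints as guards, they are the products of simplices and half-lines. We prove a second dichotomy for counter programs, whose polynomial side uses the recent algorithm for contractions in the maximum norm. In particular, precise zone and octagon analysis is NP-complete already for three variables and no guards at all.

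## 1 Introduction

A static analysis by abstract interpretation [2] describes the reachable states of a program by a solution of a system of in-equations. The least solution is the strongest inductive invariant that the chosen domain can express. For unrestricted convex polyhedra, the existence of a suitable invariant is undecidable [15]. Sankaranarayanan, Sipma and Manna [16] fix a matrix $T$, the *template*, and consider only polyhedra $Tx\le b$. Intervals, zones and octagons [14] are instances.

Gawlitza and Seidl [9] showed that the least solution over any template can be computed exactly by strategy iteration. Each step solves linear programs, and their bound on the number of steps is exponential. They ask under which circumstances this bound can be improved. We answer the question behind theirs, which the designer of an analysis has to face: *for which templates can the least solution be computed in polynomial time, by any method?*

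Polynomial algorithms are known for integer intervals that are intersected with constants only [19, 11, 7], and for equations without minimum operators [6]. In general, the problem is at least as hard as mean payoff games [10], and the standard improvement rule can take exponentially many steps already on parity games [5]. If edges may carry formulas with disjunctions, the problem is complete for the second level of the polynomial hierarchy [8]. There, evaluating a single edge is already hard. NP-hardness is also known for finding finite solutions of linear equations with minima and maxima [1], and for least fixpoints of monotone functions given by Boolean circuits [3]. None of these results tells tractable templates from intractable ones.

We prove two dichotomies, each covering every rational template. Theorem 2 treats arbitrary affine assignments together with any set of guard directions. Exactly two things cause hardness: a guard that compares template expressions with each other, and a template that is not *monotypic*. The latter notion comes from the work of McMullen, Schneider and Shephard on polytopes [13]. Theorem 3 treats *counter programs*, which add constants to variables, read inputs and test template constraints. They are close to the guarded translation systems of [12].

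Most templates in use bound each expression from both sides. For such templates the criteria take the following form (section 6). All cases not listed as polynomial are NP-complete.

| programs | polynomial for | zones hard from | octagons hard from |
|---|---|---|---|
| affine, no guards | products of intervals and polygons | 3 variables | 3 variables |
| counter programs | products of intervals and hexagons | 3 variables | 2 variables |
| affine, template guards | products of intervals | 2 variables | 2 variables |
| affine, all guards | a single interval | 2 variables | 2 variables |

The first row shows that the difficulty can lie in the domain itself. In a template that is not monotypic, a join followed by an assignment computes the *minimum* of two bounds. On the positive side, products of simplices are relational and remain tractable with arbitrary affine assignments and template guards. Simplices were proposed as an inexpensive domain in [18].

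As in [8, 3], our reductions let one increasing bound run through the candidate solutions of a combinatorial problem. Here the candidates must be checked by the abstract transformers of one fixed template.

Section 2 provides the definitions and the geometry. Section 3 gives the polynomial algorithm, and section 4 the matching hardness proof. Counter programs are treated in section 5. Section 6 evaluates the criteria, and section 7 concludes. We use standard facts on linear programming [17] throughout.

## 2 Affine Programs and Templates

An *affine program* is a graph $(N,E,\mathsf{st})$ with start point $\mathsf{st}$. Its edges $(p,s,q)$ carry statements $s$ on states $x\in\mathbb R^n$ of the forms
$$x:=Ax+a,\qquad x_k:=\,?,\qquad gx\le r\quad(g\neq0).$$
All numbers are rational and written in binary. For a set $\mathcal G$ of linear forms, possibly empty or infinite, a *$\mathcal G$-program* uses only guards with $g\in\mathcal G$.

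A *template* is a matrix $T\in\mathbb Q^{m\times n}$ with non-zero rows $T_1,\dots,T_m$. Multiplying a row by a positive number does not change the domain. We therefore rescale rows when convenient, and assume that no row is a positive multiple of another. For $b\in(\mathbb R\cup\{\pm\infty\})^m$, $X\subseteq\mathbb R^n$ and a linear form $c$, let
$$\gamma(b)=\{x\mid Tx\le b\},\qquad \alpha(X)_i=\sup_{x\in X}T_ix,\qquad LP_c(b)=\sup_{x\in\gamma(b)}cx .$$
We write $\vee$ and $\wedge$ for maximum and minimum, and set $0\cdot\infty=0$. Vectors of the form $\alpha(X)$ are *canonical*. They are closed under arbitrary joins. Let $\bot=\alpha(\emptyset)$. In a canonical $b\neq\bot$, every finite entry $b_i$ is attained by $T_i$ on $\gamma(b)$.

The abstract transformer of $s$ is $[\![s]\!]^\sharp=\alpha\circ[\![s]\!]\circ\gamma$, where $[\![s]\!]$ is the concrete effect on sets of states. As in [9], the *abstract semantics* $V$ is the least solution of
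$$V[\mathsf{st}]\ge\alpha(\mathbb R^n),\qquad V[q]\ge[\![s]\!]^\sharp V[p]\quad\text{for }(p,s,q)\in E.$$
All $V[p]$ are canonical. A *template guard* has the form $T_ix\le r$. Its abstract transformer intersects $\gamma(b)$ with the guard exactly, so a conjunction of template guards is equivalent to a sequence of them.

The *finiteness problem* asks, for a program, a point $p$ and a row $i$, whether $V[p]_i<\infty$.

**Lemma 1.** *The finite entries of $V$ are rationals of size polynomial in the sizes of $T$ and of the program. The finiteness problem is in NP.*

*Proof.* Keep the infinite entries of $V$ fixed and regard the others as unknowns. Consider an edge $(p,s,q)$ with $[\![s]\!]^\sharp V[p]\ne\bot$ and a row $i$ with $V[q]_i$ finite. Then $([\![s]\!]^\sharp V[p])_i$ is the finite optimum of a linear program. An optimal basic dual solution gives an affine function of the unknowns at $p$, with non-negative coefficients of polynomial size. This function bounds the optimum from above everywhere and equals it at $V$. Require the unknown at $(q,i)$ to be at least this function.

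These requirements define a polyhedron that contains $V$ and is closed under $\wedge$. Each of its points below $V$ is a solution, and hence equals $V$. So $V$ is its least element, and therefore a vertex. For membership in NP, guess a solution and check it by linear programming. □

We identify rows with their indices, and write $\operatorname{pos}S$ for the set of non-negative combinations of the rows in $S$. Following [13], $S$ is *primitive* if it is linearly independent and $\operatorname{pos}S$ contains no row outside $S$. Subsets of primitive sets are primitive. By Farkas' lemma, every row outside a primitive set $S$ is unbounded on the cone $\{x\mid T_jx\le0\text{ for }j\in S\}$.

A *primitive representation* of a form $c$ is a vector $y\ge0$ with primitive support such that $c=\sum_jy_jT_j$.

**Definition 1.** The template $T$ is *monotypic* if no form has two different primitive representations. A form $g$ is a *comparison* if
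$$g=a_iT_i-\sum_{j\in S}a_jT_j,$$
where all coefficients $a_i,a_j$ are positive, $S\ne\emptyset$, $i\notin S$, and $S\cup\{i\}$ is primitive.

For polytopes, the first condition corresponds to a characterization of monotypy in [13]. We need no result from there.

*Example 1.* The interval template is monotypic. Its comparisons are the forms that involve at least two variables. Zones and octagons in three variables are not monotypic, because
$$x_1-x_2+x_3=(x_1-x_2)+x_3=(x_3-x_2)+x_1$$
gives two primitive representations. □

Call $b\in\mathbb R^m$ *full* if there are *witnesses* $x^1,\dots,x^m$ with $T_kx^k=b_k$ and $T_jx^k<b_j$ for $j\ne k$. The full vectors form an open convex cone. It is not empty, since we can take $b_k=\|T_k\|_2$ and $x^k=T_k^{\mathsf T}/\|T_k\|_2$. The sum of a finite canonical vector and a full vector is full. Hence every finite canonical vector is a limit of full ones.

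**Lemma 2.**

1. *If $b\neq\bot$ is canonical, then $LP_c(b)$ is the minimum of $y\cdot b$ over the primitive representations $y$ of $c$. The empty minimum is $\infty$.*
2. *If $T$ is not monotypic, there are a rational form $c$, primitive representations $y\ne y'$ of $c$, and a rational full vector $b^0$ such that $y\cdot b^0=y'\cdot b^0$ and $LP_c(b)=y\cdot b\wedge y'\cdot b$ for all $b$ near $b^0$.*

*Proof.* (1) If $c\notin\operatorname{pos}T$, both sides are $\infty$. Otherwise let $b$ first be full. Take an optimal point $x^*$ and an optimal basic dual solution with support $S$. Suppose that $T_k=\sum_{j\in S}a_jT_j$ with $a\ge0$ and $k\notin S$. Complementary slackness gives
$$b_k\ge T_kx^*=\sum_ja_jb_j>\sum_ja_jT_jx^k=b_k,$$
a contradiction. So $S$ is primitive, which proves the claim for full $b$. It extends to finite canonical $b$ by continuity.

A general canonical $b\neq\bot$ is the increasing limit of the vectors $b^{(l)}=\alpha(\gamma(b)\cap[-l,l]^n)$, and $\gamma(b)=\bigcup_l\gamma(b^{(l)})$. Both sides of the claim commute with this limit.

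(2) Choose a rational $c$ with several primitive representations. Let $y$ be any of them, with support $S$. In the cone $\{x\mid T_jx\le0\text{ for }j\in S\}$, choose a finite set $X$ that contains $0$ and, for each $k\notin S$, a point with $T_kx>0$. Then $b=\alpha(X)$ vanishes on $S$ and is positive elsewhere. So $y\cdot b=0$, whereas every other representation of $c$ has a positive value at $b$.

Thus each primitive representation is the unique minimizer on a non-empty open set of full vectors. Consequently the cone of full vectors is subdivided into at least two regions on which $LP_c$ is linear. Choose $b^0$ in the relative interior of a facet shared by two regions. □

## 3 Templates with a Polynomial Analysis

We first show that the minimum operators disappear from the transformers of a monotypic template, except for minima with constants.

**Lemma 3.** *Let $T$ be monotypic, let $b$ be canonical, and assume that $b'=[\![s]\!]^\sharp b\ne\bot$.*

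1. *If $s$ is $x:=Ax+a$, then $b'_i=T_ia+y\cdot b$, where $y$ is the primitive representation of $T_iA$. If there is none, $b'_i=\infty$.*
2. *If $s$ is $x_k:=\,?$, then $b'_i=b_i$ if $T_{ik}=0$, and $b'_i=\infty$ otherwise.*
3. *If $s$ is $gx\le r$ and $g$ is not a comparison, then $b'_i=b_i\wedge\lambda r$ if $T_i=\lambda g$ with $\lambda>0$, and $b'_i=b_i$ otherwise.*

*Proof.* Part 1 follows from lemma 2. Part 2 and the first case of part 3 are immediate, and hold for every template.

So let $T_i$ not be a positive multiple of $g$, and suppose that $b'_i<b_i$. Replacing $b$ by a suitable $b^{(l)}$, we may assume that $b$ is finite. By duality,
$$b'_i=\min_{\lambda\ge0}\varphi(\lambda),\qquad\text{where }\varphi(\lambda)=LP_{T_i-\lambda g}(b)+\lambda r. \tag{1}$$
The function $\varphi$ is convex and $\varphi(0)=b_i$. Hence $\varphi(\lambda)<b_i$ for all small $\lambda>0$. By lemma 2, there is a primitive set $S$ with $T_i-\lambda g\in\operatorname{pos}S$ for arbitrarily small $\lambda>0$. Then $T_i\in\operatorname{pos}S$, so $i\in S$. Moreover $g=\sum_{j\in S}a_jT_j$ with $a_j\le0$ for $j\neq i$.

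If $a_i\le0$, then $-g\in\operatorname{pos}S$, and monotypy gives $\varphi(\lambda)=b_i+\lambda(LP_{-g}(b)+r)$. This is at least $b_i$, because some point of $\gamma(b)$ satisfies the guard. That is a contradiction, so $a_i>0$. Since $g$ is not a positive multiple of $T_i$, some $a_j$ is negative. Thus $g$ is a comparison, contrary to the assumption. □

These formulas are valid only for non-empty results. We therefore add the edges one at a time.

**Lemma 4.** *For each statement $s$, let $F_s$ be a monotone map on $(\mathbb R\cup\{\infty\})^m$ that commutes with increasing limits. Assume that $F_s(b)=[\![s]\!]^\sharp b$ whenever $b$ is canonical and $[\![s]\!]^\sharp b\ne\bot$. Then computing $V$ reduces in polynomial time to at most $|E|$ problems of the following kind: given $E'\subseteq E$ and a vector $l$ of polynomial size without entries $-\infty$, find the least solution $W\ge l$ of*
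$$W[q]\ge F_s(W[p])\qquad\text{for }(p,s,q)\in E'. \tag{2}$$

*Proof.* We maintain a set $E'$, initially empty, and the abstract semantics $V'$ of $(N,E',\mathsf{st})$. Every edge in $E'$ will have a non-empty result under $V'$. If no other edge has a non-empty result, then $V'=V$.

Otherwise add such an edge $(p,s,q)$ to $E'$, and obtain $l$ from $V'$ by joining $[\![s]\!]^\sharp V'[p]$ to $V'[q]$. By lemma 1, $l$ has polynomial size. The points at which $l$ is $\bot$ meet no edge of $E'$, and we omit them.

Start Kleene iteration for (2) at $l$. By induction, its iterates are canonical and coincide with those for the true transformers. So they lie below the new abstract semantics. Their limit is the least solution of (2) above $l$. It is canonical, and hence also solves the true in-equations. It therefore equals the new abstract semantics. □

### 3.1 Systems of Capped In-Equations

A *capped system* has unknowns $\mathbf x_1,\dots,\mathbf x_k$, bounds $l_i\le u_i$ in $\mathbb Q\cup\{\infty\}$, and finitely many in-equations
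$$\mathbf x_i\ge(a\cdot\mathbf x+\beta)\wedge u_i,\qquad a\in\mathbb Q^k_{\ge0},\quad\beta\in\mathbb Q\cup\{\infty\}.$$
The coefficients may be smaller or larger than $1$.

**Lemma 5.** *The least solution $\mu^*$ of a capped system with $l\le\mu^*\le u$ can be computed in polynomial time.*

*Proof.* Call $i$ *saturated* if $\mu^*_i=u_i$. If we know a saturated $i$, we can substitute $u_i$ for $\mathbf x_i$ and delete its in-equations, without changing the rest of $\mu^*$. So it suffices to compute $\mu^*$ or to find one saturated index. An infinite $l_i$ or $\beta$ reveals one, so assume that these are finite.

The unsaturated components of $\mu^*$ form the least element of the polyhedron given by their lower bounds and their in-equations without caps, with the saturated components substituted. Hence we can compute a number $M$ of polynomial size that bounds them and all $|l_i|$. Replace the infinite caps by $M+1$, call the result $\hat u$, and let $\hat\mu=\mu^*\wedge\hat u$. If $\hat\mu_i=\hat u_i$, then $i$ is saturated. Moreover,
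$$\hat\mu_i<\hat u_i\quad\Longrightarrow\quad\hat\mu_i\ge a\cdot\hat\mu+\beta\ \text{ for all in-equations of }\mathbf x_i. \tag{3}$$

By linear programming, find the least $\delta\ge0$ for which
$$P_\delta=\{\mu\mid l\le\mu\le\hat u,\ \ \mu_i+\delta\ge a\cdot\mu+\beta\text{ for all in-equations}\}$$
is non-empty. This set is closed under $\wedge$, and a second linear program finds its least element $\mu$. By (3), $\mu\wedge\hat\mu\in P_\delta$, so $\mu\le\hat\mu$. If $\delta=0$, then $\mu$ is a solution, and thus $\mu=\mu^*$. If $\mu_i=\hat u_i$ for some $i$, then $i$ is saturated.

In the remaining case, index by $r$ the in-equations of $P_\delta$ that are tight at $\mu$, and let $i(r)$, $a_r$, $\beta_r$ be their data. No $d\ge0$ satisfies $d_{i(r)}-a_r\cdot d\ge1$ for all $r$, since a small step along such a $d$ would allow us to decrease $\delta$. Farkas' lemma gives $\lambda\ge0$, $\lambda\neq 0$, with
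$$\sum_r\lambda_r(e_{i(r)}-a_r)\le0,$$
where $e_i$ is the $i$-th unit vector. Let $w_i=\sum_{i(r)=i}\lambda_r$ and $I=\{i\mid w_i>0\}$. Let $B$ be the $I\times I$ matrix whose row $i$ is $\sum_{i(r)=i}\lambda_ra_r/w_i$, restricted to $I$.

Then $wB\ge w$ on $I$. By the Perron–Frobenius theorem there is $v\ge0$, $v\ne0$, with $Bv\ge v$. We find $\lambda$ and $v$ by linear programming, and extend $v$ by zeros.

Let $\theta$ be maximal with $\mu+\theta v\le\hat\mu$. Choose $i$ with $v_i>0$ and $\mu_i+\theta v_i=\hat\mu_i$. Averaging the tight in-equations of $\mathbf x_i$ gives
$$\sum_{i(r)=i}\frac{\lambda_r}{w_i}(a_r\cdot\hat\mu+\beta_r)\ \ge\ \mu_i+\delta+\theta(Bv)_i\ >\ \hat\mu_i .$$
By (3), $\hat\mu_i=\hat u_i$. Hence $\theta$ is also maximal with $\mu+\theta v\le\hat u$, and so we can compute it. Every index at which $\mu+\theta v$ reaches $\hat u$ is saturated. □

### 3.2 The Result

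Take for $F_s$ the formulas of lemma 3. Their coefficients can be computed in polynomial time. Indeed, a rational full vector is obtained by approximating the numbers $\|T_k\|_2$ to polynomially many bits. By the proof of lemma 2, an optimal basic dual solution at this vector is the required primitive representation.

With one auxiliary unknown for each term $b_i\wedge\lambda r$, system (2) becomes a capped system. Lemmas 4 and 5 now give:

**Theorem 1.** *Let $T$ be monotypic, and let $\mathcal G$ contain no comparison. Then the abstract semantics of a $\mathcal G$-program can be computed in time polynomial in the sizes of the program and of $T$.* □

## 4 Templates with a Hard Analysis

We show that theorem 1 covers all tractable cases, unless P = NP. We first encode Subset Sum by monotone in-equations in one unknown. Then we evaluate these in-equations inside the abstract domain.

Let $a_1,\dots,a_k$ be positive integers, let $a_0$ be the target sum, and let $\Lambda\ge4$ be rational. Define
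$$L_k=0,\qquad o_j=2a_j+2\Lambda L_j,\qquad L_{j-1}=o_j+L_j .$$
For $\epsilon\in\{-1,0,1\}$, let $w_j=(o_j+\epsilon a_j)/\Lambda$. All these numbers have polynomial size. From $L_j\le o_j/8$ and $L_j\le w_j\le3o_j/8$ we get
$$L_j\le w_j\le o_j-L_j. \tag{4}$$
For each $\epsilon$, define functions of $t$ by $(z_0,\hat z_0)=(0,t)$ and
$$\begin{aligned}
z_j&=z_{j-1}\vee\big((\hat z_{j-1}+w_j-o_j)\wedge(z_{j-1}+w_j)\big),\\
\hat z_j&=\big(\hat z_{j-1}\wedge(z_{j-1}+w_j)\big)\vee(\hat z_{j-1}+w_j-o_j).
\end{aligned} \tag{5}$$
Indicating $\epsilon$ by a superscript, we define the *tests*
$$h_j=\Lambda\big((\hat z^{\,0}_{j-1}-L_j+L_j/\Lambda)\wedge(z^0_{j-1}+w^0_j)\big)\qquad(1\le j\le k),$$
$$h_+=\Lambda z_k^{1}-a_0,\qquad h_-=\Lambda z_k^{-1}+a_0 .$$

**Lemma 6.** *Some $t\in[0,L_0]$ satisfies $t\ge h(t)$ for all tests $h$ iff $\sum_j\beta_ja_j=a_0$ for some $\beta\in\{0,1\}^k$.*

*Proof.* We claim that, if $t\in[0,L_0]$ passes $h_1,\dots,h_j$, then there are bits $\beta_1,\dots,\beta_j$ and a remainder $\tau_j\in[0,L_j]$ such that, for every $\epsilon$,
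$$t=\sum_{i\le j}\beta_io_i+\tau_j,\qquad z_j=\sum_{i\le j}\beta_iw_i,\qquad\hat z_j=z_j+\tau_j .$$
This holds for $j=0$. Assume it for $j-1$, and write $\tau=\tau_{j-1}$. Then $t=\Lambda z^0_{j-1}+\tau$, and
$$h_j(t)-t=(\Lambda-1)(\tau-L_j)\wedge(o_j-\tau).$$
So $t$ passes $h_j$ iff $\tau\le L_j$ or $\tau\ge o_j$. In the first case, (4) shows that (5) leaves the pair unchanged, and we take $\beta_j=0$. In the second case, (5) adds $w_j$ to $z$ and $w_j-o_j$ to $\hat z$, and we take $\beta_j=1$. This proves the claim.

Since $L_k=0$, a number $t\in[0,L_0]$ that passes $h_1,\dots,h_k$ has the form $\sum_j\beta_jo_j$. Conversely, each such sum passes these tests and the induction recovers its bits, because $\sum_{i>j}o_i=L_j<o_j$. For such a sum, $\Lambda z_k^\epsilon=t+\epsilon\sum_j\beta_ja_j$. Thus it passes $h_+$ and $h_-$ iff $\sum_j\beta_ja_j=a_0$. □

### 4.1 From In-Equations to Programs

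A *fragment* is built from statements by sequencing $P;P'$ and non-deterministic choice $P\mathbin\square P'$. Abstractly, these are composition and join. We write $\mathsf{skip}$ for $x:=x$. On a given canonical input $b\ne\bot$, a fragment $P$ *yields* $v$ if $([\![P]\!]^\sharp b)_1=v$. If $P$ and $P'$ yield $v$ and $v'$, then $P\mathbin\square P'$ yields $v\vee v'$.

A *toolkit* consists of rationals $\kappa>0$ and $\lambda>1$ and, for every integer $K\ge1$, the following constructions. They must be correct on every input on which $P$ and $P'$ yield values $v,v'\in[-K,K]$.

- **(a)** There are fragments that yield $r$, $v+r$ and $\lambda v$, for any rational $r\in[-K,K]$. The last two are correct for all real $v\ge-K$.
- **(b)** There are fragments $\mathsf{pair}(P,P')$ and $\mathsf{snd}$ such that $\mathsf{pair}(P,P')$ yields $v$, and $\mathsf{pair}(P,P');\mathsf{snd}$ yields $\kappa v'$.
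- **(c)** There is a fragment $\mathsf{min}(P,P')$ that yields $\kappa(v\wedge v')$.

Each construction uses $P$ and $P'$ at most once. It adds a bounded number of statements, computable in time polynomial in the sizes of $K$ and $r$.

**Lemma 7.** *If a class of statements has a toolkit for $T$, then the finiteness problem is NP-hard for programs $P_0;\ \mathsf{while}\,(*)\ P_1$, where $P_0$ and $P_1$ are fragments over this class.*

*Proof.* Given a Subset Sum instance, choose $J=O(k)$ such that $\Lambda=\kappa^{2k}\lambda^J\ge4$. Note that appending $\mathsf{min}(\mathsf{skip},\mathsf{skip})$ to a fragment multiplies its value by $\kappa$.

Suppose that the input has first entry $t\in[0,L_0]$. We represent the $j$-th pair of (5) by the result of $\mathsf{pair}$ on the values $\kappa^{2j}z_j$ and $\kappa^{2j}\hat z_j$. The initial pair is built from the constant $0$ and $\mathsf{skip}$.

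One step of (5) is a fragment of bounded size. Its operands are read by $\mathsf{skip}$ and $\mathsf{snd}$. Every path through the expressions in (5) meets at most one $\mathsf{snd}$ and one $\wedge$. We pad the paths to exactly two factors $\kappa$, and scale the constants accordingly.

For each test $h$, we compose the required steps and evaluate the test in the same way. We pad the total factor to $\kappa^{2k}$, multiply by $\lambda^J$, and in the case of $h_\pm$ add the last constant. This gives a fragment of size $O(k)$ that yields $h(t)$. We choose $K$ of polynomial size so that it bounds all constants and all intermediate values for $t\in[0,L_0]$.

Let $P_0$ yield $0$. Let $P_1$ be the choice between the fragments for all tests and one more fragment, which yields $\lambda t-(\lambda-1)L_0$. By (a), the latter is correct for all real $t\ge0$. Let $t^*\ge0$ be the first entry of $V$ at the loop head.

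If $t^*$ is finite, the last fragment forces $t^*\le L_0$, and the others force $t^*$ to pass all tests. Conversely, if $t\in[0,L_0]$ passes all tests, then the canonical vector $(t,\infty,\dots,\infty)$ is inductive at the loop head, so $t^*\le t$. Now apply lemma 6. □

With affine assignments, (a) and (b) are available as soon as $T$ has rank at least $2$. Let $T_1,T_2$ be independent, and choose $f^1,f^2$ with $T_if^j=\delta_{ij}$. Take $\kappa=1$ and $\lambda=2$. Assignments of the form $x:=(\rho\,T_1x+r)f^1$ with $\rho\ge0$ give (a). For (b), let $\mathsf{snd}$ be $x:=(T_2x)f^1$, and let
$$\mathsf{pair}(P,P')=\big(P;\ x:=(T_1x)f^1-Kf^2\big)\mathbin\square\big(P';\ x:=(T_1x)f^2-Kf^1\big).$$
It remains to compute minima. The hypotheses of the next two lemmas both imply that $T$ has rank at least $2$.

**Lemma 8.** *If $g$ is a comparison, then affine assignments and the guard $gx\le0$ have a toolkit.*

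*Proof.* Rescale the rows so that $g=T_i-\sum_{l\in S}T_l$. Let $S'=S\cup\{i\}$ and fix $j\in S$. Choose $d^i,d^j$ with $T_ld^i=\delta_{li}$ and $T_ld^j=\delta_{lj}$ for all $l\in S'$.

Since $S'$ is primitive, for each $k\notin S'$ there is a point $p^k$ such that

- $T_lp^k\le T_l(-Kd^i-Kd^j)$ for all $l\in S'$, and
- $T_kp^k\ge T_k(\sigma d^i+\sigma'd^j)$ for all $\sigma,\sigma'\in[-K,K]$.

Form the choice between the assignments $x:=p^k$ and the two fragments
$$P;\ x:=(T_1x)d^i-Kd^j\qquad\text{and}\qquad P';\ x:=(T_1x)d^j-Kd^i .$$
In its result $b$ we have $b_i=v$, $b_j=v'$, and $b_l=0$ for the other $l\in S$. Now apply the guard $gx\le0$. Afterwards $T_ix\le v\wedge v'$ holds. This bound is attained at $(v\wedge v')d^i+v'd^j$, which lies in $\gamma(b)$ and satisfies the guard. The assignment $x:=(T_ix)f^1$ completes (c). □

Without guards, the minimum has to come from the join.

*Example 2.* Let $v,v'\in[-K,K]$, and consider the smallest zone that contains
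$$(-K,K,v),\qquad(v',K,-K),\qquad(-K,-K,-K).$$
It satisfies $x_3\le v$, $x_1\le v'$, $x_1-x_2\le0$ and $x_3-x_2\le0$. By the identities of example 1, it satisfies $x_1-x_2+x_3\le v\wedge v'$. It also contains the point whose three coordinates equal $v\wedge v'$. So the best bound for $x_1-x_2+x_3$ is exactly $v\wedge v'$. □

**Lemma 9.** *If $T$ is not monotypic, then affine assignments alone have a toolkit.*

*Proof.* Take $c,y,y',b^0$ from lemma 2, and rational witnesses $x^1,\dots,x^m$ for $b^0$. The supports of $y$ and $y'$ are linearly independent sets, so neither contains the other. Choose $i$ and $j$ with $y_i>0=y'_i$ and $y'_j>0=y_j$.

Let $x^*$ be a rational point that maximizes $c$ on $\gamma(b^0)$. Both $y$ and $y'$ are optimal dual solutions, so all rows in their supports are tight at $x^*$. The average $\bar x$ of the witnesses satisfies every row strictly. Hence $d=x^*-\bar x$ satisfies $T_ld>0$ for all $l$ in the two supports.

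Form the choice between the assignments $x:=x^k$ for $k\ne i,j$ and the two fragments
$$P;\ x:=x^i+\frac{T_1x}{y_i\,T_id}\,d\qquad\text{and}\qquad P';\ x:=x^j+\frac{T_1x}{y'_j\,T_jd}\,d .$$
Let $b$ be its result. The image of each of the last two assignments lies on a line with direction $d$. It has a last point in this direction, its *tip*, which corresponds to $T_1x=v$ and $T_1x=v'$, respectively.

Suppose first that $|v|$ and $|v'|$ are small. The tips are then close to $x^i$ and $x^j$. Each witness is tight in its own row only. Hence the abstraction of the two tips together with the other witnesses is
$$\tilde b=b^0+\frac{v}{y_i}\,e_i+\frac{v'}{y'_j}\,e_j .$$
We have $b\ge\tilde b$. Equality holds in every row with $T_ld>0$, since such a row is maximal at the tips. In particular it holds on the supports of $y$ and $y'$. By lemma 2(2), monotonicity and weak duality,
$$y\cdot\tilde b\wedge y'\cdot\tilde b\ =\ LP_c(\tilde b)\ \le\ LP_c(b)\ \le\ y\cdot b\wedge y'\cdot b\ =\ y\cdot\tilde b\wedge y'\cdot\tilde b .$$
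Therefore $LP_c(b)=y\cdot b^0+(v\wedge v')$. The assignment $x:=(cx-y\cdot b^0)f^1$ now yields $v\wedge v'$.

This works for $|v|,|v'|\le\eta$, where the rational $\eta>0$ depends on $T$ only. Multiplying $b^0$ and its witnesses by $K/\eta$ extends the range to $[-K,K]$. □

### 4.2 The Result

Theorem 1 and lemmas 1, 7, 8 and 9 together give the classification.

**Theorem 2.** *Fix a rational template $T$ and a set $\mathcal G$ of rational guard directions.*

1. *If $T$ is monotypic and $\mathcal G$ contains no comparison, then the abstract semantics of $\mathcal G$-programs is computable in polynomial time.*
2. *Otherwise the finiteness problem for $\mathcal G$-programs is NP-complete, even for structured programs with one loop. If $T$ is not monotypic, these programs need no guards.* □

## 5 Analyzing Counter Programs

The reductions above use general affine assignments, for which zones and octagons were not designed. We now remove them. A *counter program* contains only translations $x:=x+a$, inputs $x_k:=\,?$ and template guards.

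A *derivation* is an identity $T_i=\sum_{j\in J}y_jT_j$, where all $y_j$ are positive, $J$ is linearly independent, and $i\notin J$. For each derivation and each $j\in J$ we draw an edge $j\to i$. The strongly connected components of the resulting graph are the *classes* of rows. A *gate* is a derivation of $T_i$ together with a non-empty primitive set $S\subseteq J$ that lies in the class of $i$.

**Definition 2.** The template $T$ is *non-expansive* if there are weights $\omega_1,\dots,\omega_m>0$ such that every gate satisfies
$$\omega_i\ge\sum_{j\in S}y_j\omega_j. \tag{6}$$

*Example 3.* If $Td>0$ for some vector $d$, then $\omega=Td$ satisfies (6). This covers every template with non-negative entries. □

We use the following result, which builds on a search procedure of OpenAI.

**Fact** (Fearnley [4, Theorem 4.1]). *Let $H:[0,1]^k\to[0,1]^k$ be a contraction with factor $1-\varepsilon$ in the maximum norm. A point $x$ with $\|H(x)-x\|_\infty\le\varepsilon'$ can be found with time and number of evaluations of $H$ polynomial in $k$, $\log(1/\varepsilon)$ and $\log(1/\varepsilon')$.*

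**Lemma 10.** *Consider in-equations $\mathbf x_i\ge\bigwedge_r(a_r\cdot\mathbf x+\beta_r)$, where each $a_r$ is rational and non-negative with sum at most $1$, and $\beta_r\in\mathbb Q\cup\{\infty\}$. Their least solution $\mu^*$ above a vector $l\in(\mathbb Q\cup\{\infty\})^k$ can be computed in polynomial time.*

*Proof.* As in lemma 5, it suffices to compute $\mu^*$ or to find one infinite component, and we may assume that all data are finite. Select in each minimum a term that attains it at $\mu^*$. This shows, as in lemma 1, that the finite components of $\mu^*$ have polynomial size. Choose $D$ of polynomial size larger than all finite differences $\mu^*_i-l_i$.

On the cube $C=l+[0,D]^k$, let $H(\mu)_i$ be the maximum of $l_i$ and the right-hand sides for $\mathbf x_i$, capped at $l_i+D$. The least fixpoint $\nu$ of $H$ has polynomial size by the same argument, and $\nu\le\mu^*$. If $\nu_i=l_i+D$, then $\mu_i^*=\infty$. If there is no such $i$, then $\nu=\mu^*$. So it remains to compute $\nu$.

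The map $l+(1-\varepsilon)(H-l)$ is a monotone contraction below $H$. Its fixpoint $\mu$ satisfies $\mu\le\nu$ and $H(\mu)_i\le\mu_i+\varepsilon D$ for all $i$. In each capped minimum, select a term that attains it at $\mu$. Consider the polytope of all $(\xi,\eta)\in C\times[0,1]$ such that $\xi_i+\eta$ is at least every selected term for $\mathbf x_i$, evaluated at $\xi$. For $\varepsilon D\le1$, it contains $(\mu,\varepsilon D)$.

A vertex with $\eta=0$ satisfies $H(\xi)\le\xi$, and hence $\xi\ge\nu$. Every other vertex has $\eta\ge2^{-p}$, where $p$ is polynomial in the input size and independent of $\varepsilon$. Write $(\mu,\varepsilon D)$ as a convex combination of vertices. Those of the second kind have total weight at most $2^p\varepsilon D$. Therefore
$$0\le\nu_i-\mu_i\le2^p\varepsilon D^2 .$$
A point with residual $\varepsilon'$ lies within $\varepsilon'/\varepsilon$ of $\mu$. By the Fact, we can thus approximate $\nu$ to any polynomial number of bits. Continued fractions then recover it exactly. □

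**Lemma 11.** *For a fixed non-expansive template, the abstract semantics of counter programs is computable in polynomial time.*

*Proof.* We apply lemma 4. A translation adds $T_ia$ to $b_i$, and an input acts as in lemma 3(2).

Consider a guard $T_lx\le r$ and a finite canonical $b$ with non-empty result $b'$. Equation (1) holds for every template. Together with lemma 2, it shows that $b'_i$ is the minimum of $y\cdot b+\lambda r$ over all identities $T_i=\sum_jy_jT_j+\lambda T_l$, where $y,\lambda\ge0$ and $y$ has primitive support.

For each primitive set, this minimum is attained at a basic solution. If $\lambda=0$, the term is $b_i$. If $\lambda>0$, then either $l=i$ and the term is $r$, or the identity is a derivation. We obtain a minimum of finitely many terms, which depend only on $T$, $i$, $l$ and $r$. The formula extends to infinite entries by taking the limit over the finite approximations from lemma 2.

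In system (2), the unknowns for row $i$ now depend only on unknowns for row $i$ and for rows $j$ with $j\to i$. We solve the boundedly many classes in topological order, treating earlier classes as constants. Choose rational weights and divide the unknowns for row $i$ by $\omega_i$. By (6), each class then has the form required in lemma 10. □

**Lemma 12.** *If $T$ is not non-expansive, then the statements of counter programs have a toolkit.*

*Proof.* Condition (6) concerns each class separately, so some class $U$ has no admissible weights. It has at least two rows.

*Executing gates.* Let $K'$ be a sufficiently large constant multiple of $K$. Let $\mathsf{havoc}$ read all variables, and let
$$\mathsf{keep}_j=\mathsf{skip}\mathbin\square(\mathsf{havoc};\ T_jx\le-K').$$
This fragment turns a canonical $b$ with $b_j\ge-K'$ into the half-space $T_jx\le b_j$.

Let $S$ be primitive. For $j\in S$, let the fragment $P_j$ produce the bound $v_j\ge-K'$ in row $j$. Follow $P_j$ by $\mathsf{keep}_j$ and the guards $T_lx\le-K'$ for $l\in S\setminus\{j\}$, and take the choice over $j\in S$. The rows outside $S$ are unbounded in every branch. So the result is exactly
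$$\{x\mid T_jx\le v_j\text{ for all }j\in S\}. \tag{7}$$
If $S$ belongs to a gate, append the guards $T_lx\le0$ for $l\in J\setminus S$. Since $J$ is independent, the bound in row $i$ becomes $\sum_{j\in S}y_jv_j$. Singletons are primitive. Hence we can move a bound between any two rows of $U$, multiplied by a fixed positive factor.

*A primitive edge.* Take an edge $j\to i$ in $U$, with derivation $T_i=y_jT_j+Q$. Suppose that $\{j,i\}$ is not primitive. Among the rows $T_k=aT_j+a'T_i$ with $a,a'>0$, choose the one closest in angle to $T_j$. Then $\{j,k\}$ is primitive and $j\to k$. The identity
$$(a/y_j+a')\,T_i=T_k+(a/y_j)\,Q$$
gives a derivation with an edge $k\to i$, so $k\in U$.

After renumbering, we may therefore assume that $\{1,2\}\subseteq U$ is primitive and that there is a derivation $T_2=y_1T_1+\sum_{l\in J\setminus\{1\}}y_lT_l$.

*Parts (b) and (c).* The fragment $\mathsf{pair}(P,P')$ moves $v'$ to row $2$ by this derivation, and builds the set (7) for $S=\{1,2\}$ with bounds $v$ and $y_1v'$. The fragment $\mathsf{snd}$ moves the bound of row $2$ to row $1$, with some factor $y'$. Put $\kappa=y_1y'$. For $\mathsf{min}$, follow $\mathsf{pair}$ by the guards $T_lx\le0$ for $l\in J\setminus\{1\}$. The bound in row $2$ becomes $y_1(v\wedge v')$, and we finish with $\mathsf{snd}$.

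*Part (a).* A constant is produced by $\mathsf{havoc}$ and a guard. A constant is added by a translation. It remains to find a factor $\lambda>1$.

For $\omega\in\mathbb R^U_{\ge0}$, let $\Phi(\omega)_i$ be the maximum of the right-hand sides of (6) over the gates for $i$. As $U$ is strongly connected, $\Phi(\omega)\neq0$ for $\omega\ne0$. Brouwer's theorem on the simplex gives $\omega\ne0$ and $\rho>0$ with $\Phi(\omega)=\rho\omega$. By strong connectivity, all entries of $\omega$ are positive. Since $U$ has no admissible weights, $\rho>1$.

Choose a maximizing gate for each row, and let $B$ be the rational matrix of their coefficients. Then $B\omega=\rho\omega$. Move the bound $v$ from row $1$ to every row $j\in U$, with factors $u_j>0$, and execute $q$ layers of the chosen gates. This yields $(B^qu)_1\,v$, and $(B^qu)_1>1$ for a suitable constant $q$. Unfolded into a tree with leaves $\mathsf{skip}$, the computation is a fragment of bounded size, which we append to $P$. □

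Lemmas 1, 7, 11 and 12 give the second classification.

**Theorem 3.** *Fix a rational template $T$. If $T$ is non-expansive, then the abstract semantics of counter programs is computable in polynomial time. Otherwise their finiteness problem is NP-complete, even for structured programs with one loop.* □

## 6 Simplices, Zones and Octagons

We now evaluate the criteria. A *circuit* is a linear dependency among the rows with minimal support. Every dependency is a sum of circuits whose non-zero coefficients agree with it in sign.

Call $T$ a *product of simplices and half-lines* if, in each circuit, all non-zero coefficients have the same sign. To justify the name, suppose that two circuits with different supports share a row. Take both non-negative, and cancel that row in a difference of positive multiples of them. The positive part of this difference contains the support of a circuit, which contradicts minimality. So the circuits have disjoint supports. Each describes a simplex, the remaining rows describe half-lines, and the spans of these groups form a direct sum.

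**Theorem 4.** *Fix a rational template $T$, and allow all affine assignments.*

1. *With all template guards, the polynomial case of theorem 2 applies iff $T$ is a product of simplices and half-lines. In that case it also applies when the guards $T_ix\ge r$ are added.*
2. *With all guards, it applies iff $T$ has rank $1$.*

*Proof.* (1) Let all circuits have constant sign. If a form had primitive representations $y\neq y'$, then $y-y'$ would give a circuit inside the support of $y$ or of $y'$. This is impossible, so $T$ is monotypic. If $T_k$ or $-T_k$ were a comparison, its defining identity would be a circuit with mixed signs.

Conversely, let $T$ be monotypic, and let no row be a comparison. Let $b\ge0$ be finite. Apply the guards $T_ix\le b_i$ to $\alpha(\mathbb R^n)$, one after another. By lemma 3(3) the result is $b$, so $b$ is canonical.

Suppose there is a circuit $\sum_{i\in I}a_iT_i=\sum_{j\in J}a_jT_j$ with positive coefficients and disjoint non-empty sets $I,J$. Call the common value $c$. Let $b$ be $0$ on $I$ and $1$ elsewhere. Then $LP_c(b)=0$, so by lemma 2 the primitive representation of $c$ has its support in $I$. By symmetry, it has its support in $J$. Hence $c=0$, contradicting the minimality of the circuit.

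(2) A template of rank $1$ is monotypic and has no comparisons. Otherwise, take two independent rows that are neighbours in the plane they span. They form a primitive set, so their difference is a comparison. □

A template is *two-sided* if every row has a negative multiple among the rows. Its *blocks* are the parts of the finest partition of the rows whose spans form a direct sum. A block of rank $1$ is an *interval*. A block of rank $2$ is a *polygon*, and a polygon with six rows is a *hexagon*.

**Theorem 5.** *Let $T$ be two-sided.*

1. *$T$ is monotypic iff every block is an interval or a polygon.*
2. *$T$ is non-expansive iff every block is an interval or a hexagon.*
3. *$T$ is a product of simplices and half-lines iff every block is an interval.*

*Proof.* (1) Primitive representations split over the blocks. In a plane, the non-empty primitive sets are single rows and pairs of neighbours, so representations are unique there. This proves one direction.

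Now let $T$ be monotypic. By lemma 2, applied to a generic form in the row space, there is a primitive basis $S$ of that space. We claim that, in every primitive basis, each row has at most one positive coefficient.

Suppose that $T_k=\sum_{i\in S}a_iT_i$ with $a_1,a_2>0$. Let $b$ be the abstraction of two points whose coordinates $(T_ix)_{i\in S}$ are $e_1/a_1$ and $e_2/a_2$. Then $b_k=1$. For $c=\sum_{i\in S}T_i$, lemma 2 gives $LP_c(b)=\sum_{i\in S}b_i$. So some $x\in\gamma(b)$ attains all bounds $b_i$, $i\in S$, at once. It has $T_kx=2$, a contradiction. This proves the claim. As $T$ is two-sided, each row also has at most one negative coefficient.

Thus each row involves at most two members of $S$. If a block has rank at least $3$, then, after renumbering, some row involves $T_1$ and $T_2$, and another involves $T_2$ and $T_3$. Up to scaling, there are then rows $R=aT_1-T_2$ and $T_2-a'T_3$ with $a,a'>0$. Choose $a$ maximal.

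Replacing $T_2$ by $R$ gives another primitive basis. Indeed, a row in its cone that uses $R$ has a positive coefficient at $T_1$ in the old basis. By the claim it lies in $\operatorname{pos}\{T_1,R\}$, and by maximality it is $R$. But in the new basis,
$$T_2-a'T_3=aT_1-R-a'T_3$$
has two negative coefficients. This is a contradiction.

(2) Derivations stay within a block, and an interval has none. A hexagon can be scaled so that each row is the sum of its two neighbours. These identities are its only derivations, and the two neighbours do not form a primitive set. So the weights $\omega_i=1$ satisfy (6).

Conversely, let $\omega$ satisfy (6). Extend it to positive multiples of rows by $\omega(aT_i)=a\omega_i$. Write a circuit with $q\ge3$ rows as $R_1+\dots+R_q=0$, where each $R_k$ is such a multiple. Solving it for $-R_l$ and for $R_k$ shows that all $\pm R_k$ lie in one class, and that $\omega(-R_l)=\omega(R_k)$ for $k\ne l$. Hence
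$$\text{all }\pm R_k\text{ have the same weight.} \tag{8}$$
Let $T_1,T_2$ be neighbours in a polygon. Every further pair of opposite rows in it contains a positive multiple of some $T_2-aT_1$ with $a>0$. By (8), $a=\omega_2/\omega_1$. So there is only one such pair, and the polygon is a hexagon.

A block of rank at least $3$ has a circuit with $q\ge4$. To see this, fix a basis of rows. Either some row involves three basis rows, or there are rows involving $\{T_1,T_2\}$ and $\{T_2,T_3\}$, which form a circuit together with $T_1$ and $T_3$.

In a circuit with $q\ge4$, no pair $\{R_k,R_l\}$ is primitive, since otherwise (6) would contradict (8). So some row lies strictly between $R_k$ and $R_l$. By (8), it is a multiple of $R_k+R_l$, and $\omega(R_k+R_l)=\omega(R_k)$. But (8), applied to the circuit
$$(R_1+R_2)+(R_1+R_3)-(R_2+R_3)-2R_1=0,$$
gives $\omega(R_1+R_2)=2\omega(R_1)$. This is a contradiction.

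(3) In a circuit with at least three rows, we can change one sign by passing to the opposite row. So all circuits have constant sign iff all of them are pairs of opposite rows. This means that every block is an interval. □

For $n\ge2$, zones and octagons in $n$ variables each consist of one block of rank $n$. For $n=2$ they have six and eight rows, respectively. Theorems 2 to 5 therefore establish the table in the introduction. In particular:

**Corollary 1.** *The finiteness problem is NP-complete for each of the following, even for structured programs with one loop:*

1. *zones or octagons in three variables, and affine programs without guards;*
2. *zones in three variables or octagons in two variables, and counter programs;*
3. *zones in two variables, and affine programs with template guards.*

*In each case, the abstract semantics is computable in polynomial time when there is one variable fewer.* □

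## 7 Conclusion

We have determined, for every rational template, whether its precise invariants can be computed in polynomial time, assuming P ≠ NP. The classification covers affine programs with any set of guard directions, as well as counter programs. For the hard templates it is already NP-complete to tell a finite bound from an infinite one. Under the same assumption, no efficient improvement rule can therefore make the strategy iteration of [9] polynomial on them. For products of simplices with template guards, and for monotypic templates without guards, linear programming suffices in any dimension.

The results concern real-valued variables and abstraction after every statement. The corresponding classifications for integer-valued variables and for non-linear templates remain open.

## References

1. K. Chatterjee, R. Luo, R. Saona, and J. Svoboda. Linear Equations with Min and Max Operators: Computational Complexity. In *AAAI*, 2025. arXiv:2412.12228.
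2. P. Cousot and R. Cousot. Abstract Interpretation: A Unified Lattice Model for Static Analysis of Programs by Construction or Approximation of Fixpoints. In *POPL*, 1977.
3. K. Etessami, C. Papadimitriou, A. Rubinstein, and M. Yannakakis. Tarski's Theorem, Supermodular Games, and the Complexity of Equilibria. In *ITCS*, 2020.
4. J. Fearnley. How OpenAI Solved the $L_\infty$-Norm Contraction Problem in Polynomial Time. Preprint, arXiv:2612.02217, 2026.
5. O. Friedmann. An Exponential Lower Bound for the Parity Game Strategy Improvement Algorithm as We Know It. In *LICS*, 2009.
6. S. Gaubert, E. Goubault, A. Taly, and S. Zennou. Static Analysis by Policy Iteration on Relational Domains. In *ESOP*, 2007.
7. T. Gawlitza, J. Leroux, J. Reineke, H. Seidl, G. Sutre, and R. Wilhelm. Polynomial Precise Interval Analysis Revisited. In *Efficient Algorithms*, LNCS 5760, 2009.
8. T. Gawlitza and D. Monniaux. Invariant Generation through Strategy Iteration in Succinctly Represented Control Flow Graphs. *Logical Methods in Computer Science*, 8(3), 2012.
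9. T. Gawlitza and H. Seidl. Precise Relational Invariants Through Strategy Iteration. In *CSL*, 2007.
10. T. Gawlitza and H. Seidl. Numerical Invariants through Convex Relaxation and Max-Strategy Iteration. *Formal Methods in System Design*, 44, 2014. arXiv:1204.1147.
11. J. Leroux and G. Sutre. Accelerated Data-Flow Analysis. In *SAS*, 2007.
12. J. Leroux and G. Sutre. Acceleration in Convex Data-Flow Analysis. In *FSTTCS*, 2007.
13. P. McMullen, R. Schneider, and G. C. Shephard. Monotypic Polytopes and Their Intersection Properties. *Geometriae Dedicata*, 3:99–129, 1974.
14. A. Miné. The Octagon Abstract Domain. *Higher-Order and Symbolic Computation*, 19(1), 2006.
15. D. Monniaux. The Existence of Polyhedral Invariants Is Undecidable for Linear Systems. Preprint, arXiv:2609.31146, 2026.
16. S. Sankaranarayanan, H. B. Sipma, and Z. Manna. Scalable Analysis of Linear Systems Using Mathematical Programming. In *VMCAI*, 2005.
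17. A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.
18. H. Seidl, A. Flexeder, and M. Petter. Interprocedurally Analysing Linear Inequality Relations. In *ESOP*, 2007.
19. Z. Su and D. Wagner. A Class of Polynomially Solvable Range Constraints for Interval Analysis without Widenings. *Theoretical Computer Science*, 345(1), 2005.
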